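\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}
\title{The Marginal Cost of Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimax cost of learning a H\"older density of smoothness $r$ from $t$ signals is known to be of order $t^{-2r/(1+2r)}$.
We show that this law can be differenced: for every $r>0$ and every large $t$, one more signal lowers the cost by an amount of exact order $t^{-(1+4r)/(1+2r)}$.
We then ask whether metric entropy alone determines this marginal value.
For compact convex state spaces with entropy of order $\varepsilon^{-1/r}$, it does so if and only if $r>1/2$.
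These results are applied to the demand for information.
\end{abstract}
\maketitle

\section{Introduction}

An agent who is offered one more signal needs to know what that signal is worth.
With finitely many states, \citet{MS02} show that its value eventually falls at an exponential rate.
\citet{Cripps24} takes up the case where the state is an unknown density.
He measures the cost of ignorance by $C_t$, the minimax squared Hellinger error after $t$ signals.
His main result (Proposition 4) is that, for H\"older densities of smoothness $r$,
\begin{equation}
C_t\asymp t^{-\frac{2r}{1+2r}}.
\label{level}
\end{equation}
Here $\asymp$ means that the ratio of the two sides stays between positive constants.
The exponent is fixed by the metric entropy of the state space, which is of order $\varepsilon^{-1/r}$.
He then approximates the demand for information by differentiating the right side of (\ref{level}).

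The relation (\ref{level}) does not justify that step.
It allows $C_t$ to be a staircase, on which most signals are worthless and a few are very valuable.
Our main result, Proposition \ref{main}, rules this out.
For the same states and the same cost, and for every $r>0$, we prove that there is a $t_0$ such that
\begin{equation}
C_t-C_{t'}\asymp t^{-\frac{2r}{1+2r}}-(t')^{-\frac{2r}{1+2r}},
\qquad\text{uniformly in } t_0\le t<t'\le\infty.
\label{incr}
\end{equation}
The case $t'=\infty$ is (\ref{level}).
The case $t'=t+1$ says that each signal removes a share of order $1/t$ of the remaining cost.
This is a much finer scale than is reached by finding the best constant in (\ref{level}).
Even an expansion $C_t=Kt^{-2r/(1+2r)}+O(t^{-1})$ would have an error far larger than the value of a signal.

Our second result, Proposition \ref{thr}, says how far this is a consequence of complexity alone.
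If $r>1/2$, then (\ref{incr}) holds for every compact convex state space with entropy of order $\varepsilon^{-1/r}$, when the agent may predict any density.
If $r\le1/2$, there are such spaces on which doubling the sample sometimes removes a vanishing share of the cost.
So entropy determines the level of the cost for every $r$, but it determines the marginal value only for $r>1/2$.
The dividing line is the smoothness of Brownian paths.

We apply these results to a manager who buys data on a worker one record at a time.
Under (\ref{incr}) she can stop at the first record that is not worth its price and lose only a constant factor.
On the other spaces just described the same rule can be arbitrarily bad.

The level of the minimax cost has a long history in statistics.
The rate (\ref{level}) and its link to entropy can be found in \citet{Birge86} and \citet{YB99}, and \citet{SN22} give the rate for every convex class of bounded densities.
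Exact constants were obtained by \citet{EP82} for ellipsoids under quadratic loss, and by \citet{KN99} for H\"older classes under uniform loss.
Results of the last kind control $C_t-C_{t'}$ when $t'-t$ is proportional to $t$.

The closest work on small increments compares whole experiments.
\citet{LeCam74} and \citet{Mammen86} bound the information in additional observations, and \citet{RSH18} and \citet{AGHSV24} treat non-parametric models.
In this work one more signal is worth about $\sqrt d/t$ in the most favorable decision problem with losses in $[0,1]$, where $d$ is the effective dimension.
For H\"older densities $d$ is of order $t^{1/(1+2r)}$.
Even if that bound is scaled down by $C_t$, it exceeds ours by the factor $\sqrt d$, and it gives no lower bound for a given loss.
We know of no earlier determination of the order of $C_t-C_{t+1}$ for these classes.
The tools we borrow are credited where they are used.

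Section 2 gives the example and Section 3 the model.
Section 4 presents an upper and a lower bound on the value of a signal, and then combines them in the main results.
Section 5 returns to the example, and Section 6 discusses extensions and what is left open.
The proofs are in the Appendix.

\section{An Example of a Learning Problem}
\label{ex}

The following is a case of the task-allocation model of \citet{Cripps24}.
A worker's productivity across tasks $x\in[0,1]$ is described by a density $p$.
A manager divides one unit of his effort among the tasks, so she also chooses a density, $q$.
If the elasticity of substitution between tasks is two, output is $y=(\int\sqrt{pq})^2$.
Suppose her utility is $2\sqrt y$.
Were $p$ known, she would choose $q=p$ and obtain utility 2.
Her shortfall from any other choice is
$$
2-2\int\sqrt{pq}=\int(\sqrt p-\sqrt q)^2=:h^2(p,q),
$$
the squared Hellinger distance.

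The manager does not know $p$.
She can buy records of tasks the worker has done, which are independent draws from $p$, at a price of $\pi$ each.
Whether one more record is worth buying depends on the change it makes to her worst-case expected shortfall.

\section{The Model}

In this section we fix the notation and define the marginal value of information.

Integrals are taken with respect to Lebesgue measure on $[0,1]$.
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product, and $\|\cdot\|_\infty$ for the uniform norm.
Throughout, a \emph{state space} is a convex set $\cP$ of continuous densities on $[0,1]$ that is compact in the uniform norm and whose members take values in $[M^{-1},M]$, where $M>1$.

A decision maker (DM) sees independent signals $X^t=(X_1,\dots,X_t)$ from an unknown $p\in\cP$.
A rule $\hat q$ is a measurable map from the signals to a predicted density.
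Predictions are \emph{restricted} if they must lie in $\cP$, which is the usual convention in \citet{Cripps24}.
They are \emph{unrestricted} if any density is allowed, as in Section \ref{ex}.
In either case the minimax cost is
$$
C_t:=\inf_{\hat q}\sup_{p\in\cP}E_p\,h^2\big(p,\hat q(X^t)\big).
$$
The two versions of $C_t$ are within a factor of four of each other, but this says nothing about their increments.
So we treat both, and a statement that names neither applies to both.

\begin{definition}
The marginal value of information at $t$ is $\Delta_t:=C_t-C_{t+1}$.
\end{definition}

We will also need a Bayesian DM.
A \emph{prior} $\mu$ is a finitely supported probability on $\cP$, and $B_t(\mu)$ is the least expected cost under $\mu$ with $t$ signals.
Let $E$ denote expectation over both the state and the signals, and define the functions
$$
\bar p:=E(p\mid X^t),\qquad g:=E(\sqrt p\mid X^t),\qquad V:=E\big((p-\bar p)^2\mid X^t\big).
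$$
Three numbers summarize the posterior:
$$
v:=E\|p-\bar p\|^2,\qquad
s^2:=E\|\bar p-E(\bar p\mid p)\|^2,\qquad
\Gamma_t:=\sup_\mu\big(E\|V\|^2\big)^{1/2}.
$$
The first is the uncertainty that remains about the state.
The second measures how much the posterior mean varies from sample to sample when the state is held fixed.
Both depend on $\mu$ and $t$.
The third bounds the error made in treating the Hellinger cost as if it were quadratic, as the following lemma shows.

\begin{lemma}
\label{bayes}
There is a constant $A$, depending only on $M$, such that the following hold.

(i) Every prior has an optimal rule $q^*$ that is symmetric in the signals, takes values in $[M^{-1},M^2]$, and satisfies $\|\sqrt{q^*}-g\|\le A\|V\|$ and $\|q^*-\bar p\|\le A\|V\|$.

(ii) $4M^{-1}B_t(\mu)\le v\le 4M^2B_t(\mu)$.

(iii) $C_t=\sup_\mu B_t(\mu)$, and $C_t$ is unchanged if predictions must take values in $[M^{-1},M^2]$.
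\end{lemma}

\section{Marginal Value and Complexity}

This section first recalls the measure of complexity and what it implies for the level of the cost.
It then gives an upper and a lower bound on the value of a signal, both valid for every state space.
The last part shows when the two bounds meet.

\subsection{Complexity of the State Space}

Let $N(\varepsilon)$ be the least number of $L_2$ balls of radius $\varepsilon$, with centers in $\cP$, that cover $\cP$.
Its logarithm is the metric entropy of \citet{KT59}.%
\footnote{On a state space the $L_2$ distance, the Hellinger distance and the square root of the Kullback-Leibler divergence are equivalent, so any of them could be used in the next definition.}

\begin{definition}
A state space has index $r>0$ if $\log N(\varepsilon)\asymp\varepsilon^{-1/r}$ as $\varepsilon\to0$.
We then write $a:=2r/(1+2r)$.
\end{definition}

\begin{definition}
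Let $n\ge0$ be an integer, $\alpha\in(0,1]$ and $\lambda>0$.
The H\"older class $\cP^{\alpha,n,\lambda}$ consists of the densities with values in $[M^{-1},M]$ that have $n$ derivatives, with those of orders $1,\dots,n-1$ bounded by $\lambda$, and that satisfy
$$
|p^{(n)}(x)-p^{(n)}(x')|\le\lambda|x-x'|^\alpha,\qquad x,x'\in[0,1].
$$
\end{definition}

This class is convex and, by the Arzel\`a-Ascoli theorem, compact.%
\footnote{Nothing below depends on which of the first $n$ derivatives are required to be bounded by $\lambda$.}
We take the following known result as given; see \citet{KT59}, \citet{Birge86}, \citet{YB99} and Proposition 4 of \citet{Cripps24}.

\begin{result}
\label{known}
The class $\cP^{\alpha,n,\lambda}$ has index $r=n+\alpha$.
Every state space with index $r$ has $C_t\asymp t^{-a}$.
\end{result}

On these spaces the error term $\Gamma_t$ is small.

\begin{lemma}
\label{gamma}
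If $\cP$ has index $r$, then $\Gamma_t=o(t^{-a/2})$.
If $\cP=\cP^{\alpha,n,\lambda}$, then $\Gamma_t=O(t^{-a})$.
\end{lemma}

\subsection{An Upper Bound on the Marginal Value}

To show that a signal is not worth much, we let a DM with $t$ signals imitate one who has $t+1$.
She pads her sample with fake signals drawn from a fixed state $u$.
If each entry is fake with probability $\delta$, the padded sample is a genuine sample from $(1-\delta)p+\delta u$.
By convexity this is also a state, so the better-informed DM's rule works for it.
Undoing the dilution raises the cost by a share of order $\delta$.

We need $\delta$ to be of order $1/t$.
The difficulty is that there is then a fixed probability that no entry is fake, in which case she is one signal short.
We deal with this by drawing the number of fakes from a different law, which has no mass at zero but has the same first two moments.%
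\footnote{Padding and shuffling a sample is one of the methods of \citet{AGHSV24}, who keep the density fixed. Matching moments to make two mixtures close is a familiar device in lower bounds, as in \citet{LNS99}.}
Once the sample is shuffled, this changes its distribution by only $O(t^{-3/2})$.

\begin{proposition}
\label{up}
There is a constant $A$, depending only on $M$, such that for every state space and every $t\ge1$,
\begin{align*}
\Delta_t&\le A\,C_t/t &&\text{if predictions are unrestricted,}\\
\Delta_t&\le A\,(C_t+\Gamma_t)/t &&\text{if predictions are restricted.}
\end{align*}
\end{proposition}

Complexity plays no part in the first of these bounds.
On a convex state space no single signal can remove more than a share $A/t$ of the cost.

\subsection{A Lower Bound on the Marginal Value}

To show that a signal is worth something, we use the jackknife.
A DM with $t+1$ signals can apply the best rule for $t$ signals to each subsample of size $t$, and average the predictions.
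By an inequality of \citet{Hoeffding48}, this removes at least a share $1/(t+1)$ of the rule's sampling variance.

\begin{proposition}
\label{down}
There are constants $c,A>0$, depending only on $M$, such that for every state space, every prior and every $t\ge1$,
$$
B_t(\mu)-B_{t+1}(\mu)\ge\frac{c}{t+1}\,\max\{s-A\Gamma_t,0\}^2.
$$
\end{proposition}

Averaging does nothing to a rule's bias.
So this bound is useful only if sampling variance accounts for a fixed share of the cost.
The next lemma says that it does, for every prior that is hard to learn.%
\footnote{\citet{DSH23} bound the worst-case variance of estimators whose worst-case bias is small. Here we need the variance under a given prior, about which only its Bayes cost is known.}

\begin{lemma}
\label{var}
Suppose that $\cP$ is a H\"older class, or that it has index $r>1/2$.
For each $c_0>0$ there are $c_1>0$ and $t_1$ such that, for all $t\ge t_1$ and all priors, $v\ge c_0t^{-a}$ implies $s^2\ge c_1t^{-a}$.
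\end{lemma}

The idea is that a Bayesian overfits by exactly her remaining uncertainty.
The expected value of $\bar p$ at a signal she has seen exceeds its expected value at a fresh signal by $v$.
To fit the noise this well, $\bar p$ must either vary a good deal or vary in very many directions.
For H\"older classes the second possibility is excluded by polynomial approximation.
For other spaces it is excluded by the chaining method of \citet{Dudley67}, which needs $r>1/2$.

\subsection{Marginal Value and Complexity}

For H\"older classes the two bounds are of the same order, whatever the smoothness.

\begin{proposition}
\label{main}
Let $\cP=\cP^{\alpha,n,\lambda}$ and $r=n+\alpha$, with restricted or unrestricted predictions.
There are positive constants $c$, $C$ and $t_0$, depending on $\alpha$, $n$, $\lambda$ and $M$, such that
\begin{equation}
c\,t^{-\frac{1+4r}{1+2r}}\le C_t-C_{t+1}\le C\,t^{-\frac{1+4r}{1+2r}},\qquad t\ge t_0.
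\label{law}
\end{equation}
Equivalently, (\ref{incr}) holds, with $C_\infty=0$.
\end{proposition}

Result \ref{known} needs nothing about a state space except its index.
The next proposition says exactly when this is also true of (\ref{law}).

\begin{proposition}
\label{thr}
Let predictions be unrestricted.

(i) If $r>1/2$, every state space with index $r$ satisfies (\ref{law}) for some $c,C,t_0>0$.

(ii) If $0<r\le1/2$ and $L\ge2$ is an integer, there is a state space with index $r$ and a sequence $t_k\to\infty$ such that $C_{Lt_k}/C_{t_k}\to1$.
For this space $\liminf_t t^{1+a}\Delta_t=0$, so (\ref{law}) fails.

The lower bound in (i), and all of (ii), also hold for restricted predictions.
\end{proposition}

The space in (ii) contains, at certain scales, an enormous number of orthogonal departures from the uniform density.
Until the DM has enough data to tell which one is present, she can do almost no better than to ignore them all.
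This is the all-or-nothing behavior familiar from sparse estimation, as in \citet{RXZ19}.
A convex set that holds so many orthogonal points must have entropy that grows at least like $\varepsilon^{-2}$ over a long range of scales, which explains the threshold.
The same threshold appears in the analysis of minimum contrast estimators by \citet{BM93}.
Here it concerns the minimax cost itself.

\section{Complexity and Optimal Decisions}

We now return to the manager of Section \ref{ex}.
If she buys $t$ records her total cost is $C_t+\pi t$.
Call $t$ a \emph{local optimum} if $\Delta_t\le\pi\le\Delta_{t-1}$, so that she gains nothing from one record more or one fewer.
A \emph{myopic} manager starts with $t_0$ records and adds to her order until the next record is not worth more than its price.
Her demand is
$$
T(\pi):=\min\{t\ge t_0:\Delta_t\le\pi\}.
$$
Result \ref{known} gives the order of the best sample size, but it does not locate the local optima.
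The marginal law does.

\begin{proposition}
\label{demand}
Suppose $\cP$ has index $r$ and satisfies (\ref{law}).
As $\pi\to0$, every local optimum $t>t_0$, and in particular $t=T(\pi)$, satisfies
$$
t\asymp\pi^{-\frac{1+2r}{1+4r}},\qquad
C_t+\pi t\asymp\min_{t'}\,(C_{t'}+\pi t')\asymp\pi^{\frac{2r}{1+4r}}.
$$
For the spaces of Proposition \ref{thr}(ii), and any $t_0$, the ratio of the myopic manager's total cost to the least total cost is unbounded as $\pi\to0$.
\end{proposition}

Thus the first-order approach to the demand for information gives the right order for every H\"older class, including those with $r\le1/2$.%
\footnote{Section 6 of \citet{Cripps24} displays the exponent $(1+2r)/(2+6r)$. The first-order condition for the approximate problem posed there gives $(1+2r)/(1+4r)$, in agreement with Proposition \ref{demand}.}
For other spaces of the same complexity it can fail.
The failure resembles the nonconcavity in the value of information found by \citet{RS84}, but it recurs at arbitrarily large sample sizes.

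\section{Extensions and Further Issues}

We comment on finite-dimensional state spaces, on the role of convexity, and on what has not been proved.

Suppose a state space has more than one element and spans a space of finite dimension.
In the proofs of Lemmas \ref{gamma} and \ref{var} we can then use the projection onto this span, which has no approximation error.
This gives $\Gamma_t=O(t^{-1})$, $C_t=O(t^{-1})$ and $s^2\ge ctv^2$.
Inequality (\ref{two}) below shows that $tC_t$ is bounded away from zero.
Propositions \ref{up} and \ref{down} therefore give $\Delta_t\asymp t^{-2}$ for large $t$.

Convexity cannot simply be dropped from Proposition \ref{up}.
With finitely many states $C_t$ falls exponentially, which is impossible if $\Delta_t\le AC_t/t$.

Our results determine the order of $\Delta_t$ and not its constant.
Under (\ref{law}) the elasticity $t\Delta_t/C_t$ is bounded, and summing $\log(C_t/C_{t+1})$ gives $\sum_{t\le T}\Delta_t/C_t=a\log T+O(1)$.
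So the logarithmic average of the elasticity is exactly $2r/(1+2r)$.
We have not shown that the elasticity converges, or that $\Delta_t$ is eventually decreasing.
Nor do we know whether $\Gamma_t$ can be removed from the bound for restricted predictions on a general state space.

\section{Conclusion}

For H\"older densities the minimax cost of learning falls steadily, each signal removing a share of order $1/t$.
Metric entropy alone guarantees this when its index exceeds one half, and not otherwise.

\begin{thebibliography}{99}

\bibitem[Axelrod et~al.(2024)]{AGHSV24}
Axelrod, B., S. Garg, Y. Han, V. Sharan, and G. Valiant (2024): ``On the Statistical Complexity of Sample Amplification,'' \emph{Annals of Statistics}, 52.

\bibitem[Birg\'e(1986)]{Birge86}
Birg\'e, L. (1986): ``On Estimating a Density Using Hellinger Distance and Some Other Strange Facts,'' \emph{Probability Theory and Related Fields}, 71.

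\bibitem[Birg\'e and Massart(1993)]{BM93}
Birg\'e, L. and P. Massart (1993): ``Rates of Convergence for Minimum Contrast Estimators,'' \emph{Probability Theory and Related Fields}, 97.

\bibitem[Carl et~al.(1999)]{CKP99}
Carl, B., I. Kyrezi, and A. Pajor (1999): ``Metric Entropy of Convex Hulls in Banach Spaces,'' \emph{Journal of the London Mathematical Society}, 60.

\bibitem[Cripps(2024)]{Cripps24}
Cripps, M. W. (2024): ``The Asymptotic Cost of Complexity,'' arXiv preprint, August.

\bibitem[Derumigny and Schmidt-Hieber(2023)]{DSH23}
Derumigny, A. and J. Schmidt-Hieber (2023): ``On Lower Bounds for the Bias-Variance Trade-off,'' \emph{Annals of Statistics}, 51.

\bibitem[Donoho and Johnstone(1994)]{DJ94}
Donoho, D. L. and I. M. Johnstone (1994): ``Minimax Risk over $\ell_p$-Balls for $\ell_q$-Error,'' \emph{Probability Theory and Related Fields}, 99.

\bibitem[Dudley(1967)]{Dudley67}
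Dudley, R. M. (1967): ``The Sizes of Compact Subsets of Hilbert Space and Continuity of Gaussian Processes,'' \emph{Journal of Functional Analysis}, 1.

\bibitem[Efromovich and Pinsker(1982)]{EP82}
Efromovich, S. and M. S. Pinsker (1982): ``Estimation of Square-Integrable Probability Density of a Random Variable,'' \emph{Problems of Information Transmission}, 18.

\bibitem[Hoeffding(1948)]{Hoeffding48}
Hoeffding, W. (1948): ``A Class of Statistics with Asymptotically Normal Distribution,'' \emph{Annals of Mathematical Statistics}, 19.

\bibitem[Kolmogorov and Tikhomirov(1959)]{KT59}
Kolmogorov, A. N. and V. M. Tikhomirov (1959): ``$\varepsilon$-Entropy and $\varepsilon$-Capacity of Sets in Function Spaces,'' \emph{Uspekhi Matematicheskikh Nauk}, 14.

\bibitem[Korostelev and Nussbaum(1999)]{KN99}
Korostelev, A. and M. Nussbaum (1999): ``The Asymptotic Minimax Constant for Sup-Norm Loss in Nonparametric Density Estimation,'' \emph{Bernoulli}, 5.

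\bibitem[Le~Cam(1974)]{LeCam74}
Le Cam, L. (1974): ``On the Information Contained in Additional Observations,'' \emph{Annals of Statistics}, 2.

\bibitem[Lepski et~al.(1999)]{LNS99}
Lepski, O., A. Nemirovski, and V. Spokoiny (1999): ``On Estimation of the $L_r$ Norm of a Regression Function,'' \emph{Probability Theory and Related Fields}, 113.

\bibitem[Mammen(1986)]{Mammen86}
Mammen, E. (1986): ``The Statistical Information Contained in Additional Observations,'' \emph{Annals of Statistics}, 14.

\bibitem[Moscarini and Smith(2002)]{MS02}
Moscarini, G. and L. Smith (2002): ``The Law of Large Demand for Information,'' \emph{Econometrica}, 70.

\bibitem[Radner and Stiglitz(1984)]{RS84}
Radner, R. and J. E. Stiglitz (1984): ``A Nonconcavity in the Value of Information,'' in \emph{Bayesian Models in Economic Theory}, ed. by M. Boyer and R. Kihlstrom, Elsevier.

\bibitem[Ray and Schmidt-Hieber(2018)]{RSH18}
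Ray, K. and J. Schmidt-Hieber (2018): ``The Le Cam Distance between Density Estimation, Poisson Processes and Gaussian White Noise,'' \emph{Mathematical Statistics and Learning}, 1.

\bibitem[Reeves et~al.(2019)]{RXZ19}
Reeves, G., J. Xu, and I. Zadik (2019): ``The All-or-Nothing Phenomenon in Sparse Linear Regression,'' \emph{Conference on Learning Theory}.

\bibitem[Shrotriya and Neykov(2022)]{SN22}
Shrotriya, S. and M. Neykov (2022): ``Revisiting Le Cam's Equation: Exact Minimax Rates over Convex Density Classes,'' arXiv:2210.11436.

\bibitem[Yang and Barron(1999)]{YB99}
Yang, Y. and A. Barron (1999): ``Information-Theoretic Determination of Minimax Rates of Convergence,'' \emph{Annals of Statistics}, 27.

\end{thebibliography}

\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Appendix}

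The letter $A$ denotes a finite constant that may change from line to line.
In the proofs of Lemma \ref{bayes} and Propositions \ref{up} and \ref{down} it depends only on $M$.
Elsewhere it may depend on the state space, but never on $t$ or the prior.
Since $h^2(p,\cdot)$ is convex, a randomized rule can always be replaced by its mean.

\subsection{Proof of Lemma \ref{bayes}}

\begin{proof}
(i) The posterior expected cost of any density $q$ is
\begin{equation}
E\big(h^2(p,q)\mid X^t\big)=E\big(\|\sqrt p-g\|^2\mid X^t\big)+\|\sqrt q-g\|^2.
\label{post}
\end{equation}
The unrestricted minimizer is $g^2/\|g\|^2$.
It has values in $[M^{-1},M^2]$, because $M^{-1}\le g^2\le M$ and $M^{-1}\le\|g\|^2\le1$.
The restricted minimizer exists by compactness and is unique by strict convexity, so it is a continuous function of $g$.
In both cases $q^*$ is measurable and symmetric in the signals.

On $[M^{-1},M]$ the square root has Lipschitz constant $\sqrt M/2$.
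Hence $\bar p-g^2$, the posterior variance of $\sqrt p$, is at most $MV/4$, and so $0\le\sqrt{\bar p}-g\le M^{3/2}V/8$.
As $\bar p\in\cP$ is a feasible prediction,
$$
\|\sqrt{q^*}-g\|\le\|\sqrt{\bar p}-g\|\le A\|V\|.
$$
It follows that $\|q^*-\bar p\|\le2M\|\sqrt{q^*}-\sqrt{\bar p}\|\le A\|V\|$.

(ii) We use the identity
\begin{equation}
h^2(p,q)=\int\frac{(p-q)^2}{(\sqrt p+\sqrt q)^2}.
\label{hell}
\end{equation}
It gives $B_t(\mu)\le Eh^2(p,\bar p)\le Mv/4$ and $v\le E\|p-q^*\|^2\le4M^2B_t(\mu)$.

(iii) Clearly $C_t\ge\sup_\mu B_t(\mu)$.
For the converse, consider only rules with values in $[M^{-1},M^2]$; by (i) this does not alter $B_t$.
If $F\subset\cP$ is finite, the vectors in $\mathbb R^F$ that dominate the expected costs of some rule form a convex set.
By the separating hyperplane theorem, the minimax cost over $F$ equals the supremum of $B_t(\mu)$ over priors on $F$.
The expected costs of any rule at $p$ and at $p'$ differ by at most $2\sqrt2\,h(p,p')+2t\|p-p'\|$.
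Taking $F$ to be finer and finer nets of $\cP$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{gamma}}

\begin{proof}
Divide $[0,1]$ into $m$ equal intervals.
Let $\Pi_m$ be the orthogonal projection onto the functions that are polynomials of degree at most $n$ on each interval.
It has rank $(n+1)m$.
Writing its kernel $k_m(x,y)$ in terms of Legendre polynomials shows that $|k_m|\le(n+1)^2m$, and the kernel vanishes unless $x$ and $y$ lie in the same interval.

The estimator $\tilde p(x):=t^{-1}\sum_ik_m(x,X_i)$ has mean $\Pi_mp(x)$.
Each summand has second moment at most $Am$ and fourth moment at most $Am^3$.
So for $m\le t$,
\begin{equation}
E_p\big(\tilde p(x)-\Pi_mp(x)\big)^4\le A\,(m/t)^2.
\label{four}
\end{equation}
The posterior mean minimizes squared error, so $V\le E((p-\tilde p)^2\mid X^t)$ at each point.

For a H\"older class, Taylor's theorem and the bound on the kernel give
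\begin{equation}
\|p-\Pi_mp\|_\infty\le Am^{-r}.
\label{taylor}
\end{equation}
By Jensen's inequality, $E\|V\|^2\le E\int(p-\tilde p)^4\le A(m^{-4r}+m^2t^{-2})$.
The choice $m=\lceil t^{1/(1+2r)}\rceil$ gives $\Gamma_t=O(t^{-a})$.

For a general state space take $n=0$ and fix $\gamma>0$.
A compact set of continuous functions is equicontinuous, so there is an $m$ with $\|p-\Pi_mp\|_\infty\le\gamma$ for all $p\in\cP$.
Then $V\le2\gamma^2+2W$, where $W:=E((\Pi_mp-\tilde p)^2\mid X^t)$.
Either $V\le4\gamma^2$ or $V\le4W$, and so $V^2\le4\gamma^2V+16W^2$.
Now $E\int V=v\le4M^2C_t$.
With (\ref{four}) this gives, for $t\ge m$,
$$
\Gamma_t^2\le16M^2\gamma^2C_t+Am^2t^{-2}.
$$
Since $C_t=O(t^{-a})$ and $\gamma$ is arbitrary, $\Gamma_t^2=o(t^{-a})$.
\end{proof}

We record one more consequence of the last choice of $m$.
For every $\gamma>0$ there is an $m$ such that
\begin{equation}
\|q-q'\|_\infty\le2\gamma+\sqrt m\,\|q-q'\|,\qquad q,q'\in\cP.
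\label{sup}
\end{equation}

\subsection{Proof of Proposition \ref{up}}

\begin{proof}
As $\Delta_t\le C_t$, we may assume $t\ge12M^3$.
Put $T=t+1$ and $\delta=3/(T+3)$, so that $\delta\le1/(4M^3)$.
Fix $u\in\cP$.
For $p\in\cP$ define
$$
p_\delta:=(1-\delta)p+\delta u\in\cP,\qquad f:=\frac up-1,\qquad\chi^2:=\int f^2p\le M^2.
$$

The first step is to bound $\chi$ by Le Cam's two-point argument.
Let $p'=p+(u-p)/(M\sqrt t)\in\cP$.
The Kullback-Leibler divergence of $p'$ from $p$ is at most $\chi^2/(M^2t)\le1/t$.
By Pinsker's inequality, the two laws of $X^t$ are at total variation distance at most $2^{-1/2}$.
Every $q$ satisfies $h^2(p,q)+h^2(p',q)\ge h^2(p,p')/2$, and so $C_t\ge(1-2^{-1/2})h^2(p,p')/4$.
By (\ref{hell}), $h^2(p,p')\ge\chi^2/(4M^4t)$.
Hence
\begin{equation}
\chi^2\le A\,tC_t.
\label{two}
\end{equation}

The second step is to build a sample of size $T$ from $t$ signals.
Let $b_j=\binom Tj\delta^j(1-\delta)^{T-j}$, and define
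$$
w_0=0,\quad w_1=b_1+3b_0,\quad w_2=b_2-3b_0,\quad w_3=b_3+b_0,\quad w_j=b_j\ \ (j\ge4).
$$
These weights sum to one.
They are non-negative because $b_2/b_0=9(T-1)/(2T)\ge3$.
The DM draws $j$ with probability $w_j$ and chooses $j$ of the $T$ positions uniformly at random.
She fills them with independent draws from $u$, and fills the other $T-j\le t$ positions with her signals.

Let $Q_j$ be the law of a sample with $j$ such fake entries, so that $Q_0=p^{\otimes T}$ and $\sum_jb_jQ_j=p_\delta^{\otimes T}$.
Let $U_k$ be the average of $\prod_{i\in S}f(x_i)$ over the sets $S$ of $k$ positions, with $U_0=1$.
The density $dQ_j/dQ_0$ is the average of $\prod_{i\in S}(1+f(x_i))$ over the sets of $j$ positions, which equals $\sum_k\binom jkU_k$.
Thus $Q_3-3Q_2+3Q_1-Q_0=U_3Q_0$, and the law of the padded sample is
\begin{equation}
\sum_jw_jQ_j=p_\delta^{\otimes T}+b_0U_3Q_0.
\label{pad}
\end{equation}
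Since $\int fp=0$, the products in $U_3$ are orthogonal under $Q_0$.
With (\ref{two}) this gives
\begin{equation}
\int U_3^2\,dQ_0=\binom T3^{-1}\chi^6\le A\,C_t/t^2.
\label{u3}
\end{equation}

The third step is to undo the dilution.
Let $\hat q$ be a rule for $T$ signals, with values in $[M^{-1},M^2]$ and worst-case cost $R$.
By Lemma \ref{bayes}(iii), $R$ can be taken arbitrarily close to $C_{t+1}$.
Define
$$
\hat p:=\frac{\hat q-\delta u}{1-\delta}.
$$
Then $|\hat p-\hat q|\le2\delta M^2\le1/(2M)$.
So $\hat p$ is a density, $\hat p\ge1/(2M)$, and $h(\hat p,\hat q)\le A\delta$.
We also have
$$
p-\hat p=\frac{p_\delta-\hat q}{1-\delta},\qquad p_\delta\le(1+2\delta M^2)p,\qquad\hat q\le(1+2\delta M^2)\hat p.
$$
By (\ref{hell}), the cost $Y:=h^2(p,\hat p)$ is at most $(1+A\delta)h^2(p_\delta,\hat q)$.
As $p_\delta\in\cP$,
$$
\int Y\,dp_\delta^{\otimes T}\le(1+A\delta)R.
$$
Moreover $Y\le2$ and $b_0Q_0\le p_\delta^{\otimes T}$, so $b_0\int Y^2dQ_0\le AR$.
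By the Cauchy-Schwarz inequality and (\ref{u3}),
$$
b_0\Big|\int YU_3\,dQ_0\Big|\le A\sqrt{RC_t}/t.
$$
It follows from (\ref{pad}) that applying $\hat p$ to the padded sample has expected cost at most
$$
R':=R+A(R+C_t)/t
$$
in every state.
If predictions are unrestricted, then $C_t\le R'$.
Letting $R\downarrow C_{t+1}\le C_t$ proves the first bound.

If predictions are restricted, $\hat p$ may be infeasible, but $\hat q\in\cP$.
Fix a prior and let $D=\|\sqrt{q^*}-g\|$.
Then
$$
\|\sqrt{\hat p}-g\|\ge\|\sqrt{\hat q}-g\|-A\delta\ge D-A\delta,
$$
and so $\|\sqrt{\hat p}-g\|^2\ge D^2-2A\delta D$.
The DM's randomization is independent of the state and the signals.
Hence (\ref{post}) and Lemma \ref{bayes}(i) give
$$
B_t(\mu)\le R'+2A\delta\,E(D)\le R'+A\Gamma_t/t.
$$
Take the supremum over priors and let $R\downarrow C_{t+1}$.
\end{proof}

\subsection{Proof of Proposition \ref{down}}

\begin{proof}
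Given $t+1$ signals, let $q_i$ be the prediction of $q^*$ when signal $i$ is left out.
Let $\check q$ be the average of $q_1,\dots,q_{t+1}$, which is feasible by convexity.

For $y\ge M^{-1}$ and $0<z\le M^2$, the second derivative of $(\sqrt y-\sqrt z)^2$ in $z$ is $\frac12y^{1/2}z^{-3/2}\ge2c$, where $c=M^{-7/2}/4$.
Thus $h^2(p,q)-c\|q\|^2$ is convex in $q$ over the relevant range.
Jensen's inequality gives
$$
B_{t+1}(\mu)\le Eh^2(p,\check q)\le B_t(\mu)-c\big(E\|q^*\|^2-E\|\check q\|^2\big).
$$
Given $p$ and $x$, the variable $\check q(x)$ is a U-statistic in $t+1$ observations whose kernel $q^*(x)$ has degree $t$.
It has the same mean as its kernel, and at most $t/(t+1)$ times the kernel's variance \citep[Theorem 5.2]{Hoeffding48}.
Therefore
$$
E\|q^*\|^2-E\|\check q\|^2\ge\frac1{t+1}E\|q^*-E(q^*\mid p)\|^2.
$$
Subtracting a conditional mean is a contraction in mean square.
So, by Lemma \ref{bayes}(i),
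$$
\big(E\|q^*-E(q^*\mid p)\|^2\big)^{1/2}\ge s-\big(E\|q^*-\bar p\|^2\big)^{1/2}\ge s-A\Gamma_t.
$$
These three inequalities prove the claim.
\end{proof}

\subsection{Proof of Lemma \ref{var}}

\begin{proof}
Write $p^\circ:=E(\bar p\mid p)$.
This is a function of the state alone, and it belongs to $\cP$.

Suppose first that $\cP$ is a H\"older class.
Take $\Pi_m$ and $\tilde p$ from the proof of Lemma \ref{gamma}.
By (\ref{taylor}) we can choose $m$ of order $t^{1/(1+2r)}$ so that $\|p-\Pi_mp\|^2\le c_0t^{-a}/2$ on $\cP$.
Conditioning first on the signals and then on the state gives $E\langle\tilde p,\bar p\rangle=E\langle\tilde p,p\rangle=E\|\Pi_mp\|^2$.
Also $E\langle\Pi_mp,\bar p\rangle=E\|\Pi_m\bar p\|^2$.
Hence
$$
E\langle\tilde p-\Pi_mp,\bar p\rangle=E\|\Pi_m(p-\bar p)\|^2\ge v-E\|p-\Pi_mp\|^2\ge v/2.
$$
On the left we may replace $\bar p$ by $\bar p-p^\circ$, because $\tilde p-\Pi_mp$ has mean zero given $p$.
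Expanding in an orthonormal basis shows that $E\|\tilde p-\Pi_mp\|^2\le M(n+1)m/t$.
The Cauchy-Schwarz inequality now gives
$$
s^2\ge\frac{tv^2}{4M(n+1)m}.
$$
As $m/t$ is of order $t^{-a}$, this proves the lemma for H\"older classes.

Now suppose that $\cP$ has index $r>1/2$.
Let $\rho=t^{-a/2}$, so that $\rho^{-1/r}=t\rho^2$.
By Lemma \ref{bayes} and Result \ref{known}, there is a $G\ge1$ such that $v\le G\rho^2$ for all $t$ and all priors, and $\log N(\varepsilon)\le G\varepsilon^{-1/r}$ for $\varepsilon\le1$.
Fix $\eta\in(0,1)$ with $\eta\le\sqrt{c_0}/2$, and integers $k\ge G/\eta^2$ and $J$ with $4^J\ge k$.
We assume that $v\ge c_0\rho^2$ and $s\le\eta\rho$, and obtain a contradiction if $\eta$ is small and $t$ is large.

For $0\le j\le J$ let $\varepsilon_j=2^{-j}\eta\rho$ and $H_j=G\varepsilon_j^{-1/r}$.
Let $\phi_j:\cP\to\cP$ be a map that takes at most $e^{H_j}$ values and satisfies $\|\phi_j(q)-q\|\le\varepsilon_j$.
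For a bounded function $\xi$ define
$$
Z(\xi):=\frac1t\sum_{i=1}^t\xi(X_i)-\langle p,\xi\rangle.
$$
Given the signals, draw $p_1,\dots,p_k$ from the posterior, independently of each other and of $p$.
Put $f:=k^{-1}\sum_i\phi_0(p_i)$.
This lies in $\cP$ by convexity, and it takes at most $e^{kH_0}$ values.

The first step is to show that $f$ overfits, although it is close to $p^\circ$.
The pair $(p_1,X^t)$ has the same law as $(p,X^t)$.
So the sample average of $\phi_0(p_1)$ has expectation $E\langle p_1,\phi_0(p_1)\rangle$.
By conditional independence, $E\langle p,\phi_0(p_1)\rangle=E\langle\bar p,\phi_0(p_1)\rangle$.
Therefore
\begin{equation}
EZ(f)=E\langle p_1-\bar p,\phi_0(p_1)\rangle\ge v-\varepsilon_0\sqrt v\ge c_0\rho^2/2.
\label{over}
\end{equation}
Comparing $f$ in turn with $k^{-1}\sum_ip_i$, $\bar p$ and $p^\circ$ gives
$$
\big(E\|f-p^\circ\|^2\big)^{1/2}\le\varepsilon_0+\sqrt{v/k}+s\le3\varepsilon_0.
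$$

The second step is a maximal inequality.
Suppose the random function $\xi$ takes its values in a set of at most $e^H$ bounded functions, where $H\ge1$ and the set depends only on $p$.
Then
\begin{equation}
EZ(\xi)\le2\sqrt{\frac{MH}t}\,\big(E\|\xi\|^2\big)^{1/2}+\frac{3H}t\,\big(E\|\xi\|_\infty^2\big)^{1/2}.
\label{max}
\end{equation}
To see this, let $W$ be the least $w\ge0$ such that every $\zeta$ in the set satisfies
$$
Z(\zeta)\le\sqrt{2Mw/t}\,\|\zeta\|+w\|\zeta\|_\infty/t.
$$
By Bernstein's inequality this fails for a given $\zeta$ with probability at most $e^{-w}$.
So $W$ exceeds $H+w$ with probability at most $e^{-w}$, which gives $EW\le2H$ and $EW^2\le5H^2$.
Now (\ref{max}) follows from the Cauchy-Schwarz inequality.

The last step is to write $f=p^\circ+\xi_0+\dots+\xi_{J+1}$, where
$$
\xi_0=\phi_0(f)-p^\circ,\qquad\xi_j=\phi_j(f)-\phi_{j-1}(f)\ \ (1\le j\le J),\qquad\xi_{J+1}=f-\phi_J(f).
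$$
We have $EZ(p^\circ)=0$, and (\ref{max}) applies to the other terms as follows.
For $\xi_0$ take $H=H_0$ and use $E\|\xi_0\|^2\le(4\varepsilon_0)^2$.
For $1\le j\le J$ take $H=2H_j$ and use $\|\xi_j\|\le3\varepsilon_j$.
For $\xi_{J+1}$ take $H=kH_0$ and use $\|\xi_{J+1}\|\le\varepsilon_0/\sqrt k$.
The first terms on the right of (\ref{max}) then sum to at most
$$
A\sum_{j=0}^J\varepsilon_j\sqrt{H_j/t}\le A\rho^2\sum_{j\ge0}(2^{-j}\eta)^{1-\frac1{2r}}\le A\,\eta^{1-\frac1{2r}}\rho^2.
$$
Here we used $r>1/2$, and $A$ does not depend on $\eta$.

Consider the second terms, with $\eta$, $k$ and $J$ fixed.
Each ratio $H/t$ is a constant multiple of $\rho^2$.
Each $\xi_j$ is a difference of two members of $\cP$, with $E\|\xi_j\|^2\le16\rho^2$.
By (\ref{sup}), $E\|\xi_j\|_\infty^2\to0$ as $t\to\infty$, uniformly over the priors under consideration.
So the second terms sum to $o(\rho^2)$.
With (\ref{over}) we get
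$$
c_0/2\le A\,\eta^{1-\frac1{2r}}+o(1).
$$
This is false if $\eta$ is small enough and $t$ is large enough.
The lemma follows with $c_1=\eta^2$.
\end{proof}

\subsection{Proof of Proposition \ref{main}}

\begin{proof}
Note that $1+a=(1+4r)/(1+2r)$.
The upper bound follows from Proposition \ref{up}, since $C_t=O(t^{-a})$ by Result \ref{known} and $\Gamma_t=O(t^{-a})$ by Lemma \ref{gamma}.

For the lower bound, take any prior with $B_{t+1}(\mu)\ge C_{t+1}/2$.
By Lemma \ref{bayes}(ii) and Result \ref{known},
$$
v\ge4M^{-1}B_t(\mu)\ge2M^{-1}C_{t+1}\ge c_0t^{-a},
$$
where $c_0>0$ depends on neither $t$ nor $\mu$.
Lemma \ref{var} gives $s^2\ge c_1t^{-a}$ for large $t$, and Lemma \ref{gamma} gives $\Gamma_t=o(t^{-a/2})$.
By Proposition \ref{down} there are $c>0$ and $t_0$, not depending on $\mu$, such that
$$
C_t-B_{t+1}(\mu)\ge B_t(\mu)-B_{t+1}(\mu)\ge c\,t^{-1-a},\qquad t\ge t_0.
$$
By Lemma \ref{bayes}(iii) we can let $B_{t+1}(\mu)$ tend to $C_{t+1}$.
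This proves (\ref{law}).

Finally, $t^{-a}-(t+1)^{-a}\asymp t^{-1-a}$.
So (\ref{law}) is the case $t'=t+1$ of (\ref{incr}), and the other cases follow by summation.
\end{proof}

\subsection{Proof of Proposition \ref{thr}}

\begin{proof}
(i) The upper bound follows from the first part of Proposition \ref{up} and Result \ref{known}.
The proof of the lower bound in Proposition \ref{main} applies without change, for both kinds of prediction.

(ii) The space is a weighted $\ell_1$ ball whose weights are constant on certain long blocks.%
\footnote{The entropy of convex hulls of this kind is studied by \citet{CKP99}, and thresholding on $\ell_1$ balls by \citet{DJ94}. We prove the estimates that we need.}
For $i\ge1$ let $\ell_i=\log(i+2)$ and $\beta_i^0=\ell_i^{-r}/4$.
Let $\kappa=1282L+1$.
Given positive integers $m_k$, define
$$
m_k'=(m_k+2)^\kappa-2,\qquad b_k=\beta^0_{m_k},\qquad t_k=\lceil640\,\ell_{m_k}/b_k^2\rceil.
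$$
Choose $m_k$ to grow so fast that $m_{k-1}'<\min\{m_k,t_k^{1/4}\}$.
Put $\beta_i=b_k$ if $m_k<i\le m_k'$ for some $k$, and $\beta_i=\beta_i^0$ otherwise.
Then $\beta_i$ is non-increasing, $\beta_i\le1/4$, and $\beta_i^0\le\beta_i\le\kappa^r\beta_i^0$.

Let $1,e_1,e_2,\dots$ be the orthonormal cosine basis on $[0,1]$, so that $|e_i|\le\sqrt2$.
Define
$$
\cP:=\Big\{1+\sum_i\theta_ie_i\ :\ \sum_i|\theta_i|/\beta_i\le1\Big\}.
$$
This is a convex set of continuous densities with values in $[1/2,2]$.
As $\beta_i\to0$, the set of coefficients is compact in $\ell_1$, and so $\cP$ is compact in the uniform norm.

The first step is to check that $\cP$ has index $r$.
The states $1+\beta_ie_i$ with $\beta_i\ge2\varepsilon$ are more than $2\varepsilon$ apart, and the logarithm of their number is of order $\varepsilon^{-1/r}$.
This gives the lower bound on the entropy.

For the upper bound, round each $\theta_i$ towards zero to $z_i\varepsilon^2/\beta_i$, where $z_i$ is an integer.
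The result is in $\cP$, and the squared error is at most $\sum_i|\theta_i|\varepsilon^2/\beta_i\le\varepsilon^2$.
We have $\sum_i|z_i|\beta_i^{-2}\le\varepsilon^{-2}$, so $z_i\ne0$ only if $\beta_i\ge\varepsilon$.
For such $i$, because $r\le1/2$,
$$
\ell_i\le\kappa\beta_i^{-1/r}\le\kappa\beta_i^{-2}\varepsilon^{2-1/r}.
$$
Thus $\sum_i|z_i|\ell_i\le\kappa\varepsilon^{-1/r}$.
The number of integer sequences with this property is at most
$$
\exp(2\kappa\varepsilon^{-1/r})\prod_{i\ge1}\ \sum_{z\in\mathbb Z}(i+2)^{-2|z|},
$$
and the product is finite.
So $\cP$ has index $r$.

From now on we drop the subscript $k$, and all limits are as $k\to\infty$.
Note that $t\asymp\ell_m^{1+2r}$ and $b^2\asymp t^{-a}\ge t^{-1/2}$.

The second step is to show that $C_t\le(1+o(1))b^2/4$, using a restricted prediction.
Let $\tilde\theta_i$ be the sample average of $e_i$, and let $\tau_i^2=8(\ell_i+\log t)/t$.
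By Hoeffding's exponential inequality, $|\tilde\theta_i-\theta_i|>\tau_i$ has probability at most $2(i+2)^{-2}t^{-2}$.
So, outside an event of probability at most $t^{-2}$, we have $|\tilde\theta_i-\theta_i|\le\tau_i$ for all $i$.
That event adds at most $2t^{-2}=o(b^2)$ to the expected cost, and we work on its complement.

Set $\hat\theta_i=\operatorname{sign}(\tilde\theta_i)\max\{|\tilde\theta_i|-\tau_i,0\}$ for $i\le m$, and $\hat\theta_i=0$ for $i>m$.
Then $|\hat\theta_i-\theta_i|\le\min\{|\theta_i|,2\tau_i\}$ for $i\le m$.
There are three ranges of coordinates.
\begin{itemize}
\item The squared errors for $i\le t^{1/4}$ sum to $O(t^{-3/4}\log t)=o(b^2)$.
\item If $t^{1/4}<i\le m$, then $\tau_i^2\le40\ell_i/t$ and $\beta_i=\beta_i^0$.
As $r\le1/2$, we have $\beta_i^2\ell_i\le b^2\ell_m$.
The choice of $t$ then gives $2\tau_i\beta_i\le b^2/2$.
So the squared error is at most $2\tau_i|\theta_i|\le\frac12b^2|\theta_i|/\beta_i$.
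\item If $i>m$, the squared error is $\theta_i^2\le b^2|\theta_i|/\beta_i$.
\end{itemize}
Let $\hat q$ be the $L_2$ projection of $1+\sum_i\hat\theta_ie_i$ onto $\cP$.
Projection onto a convex set containing $p$ does not increase the distance to $p$.
So, with $y=\sum_{i\le m}|\theta_i|/\beta_i\in[0,1]$,
$$
\|p-\hat q\|^2\le b^2\big(1-y/2+o(1)\big).
$$
We also have $p\ge1-\sqrt2(y/4+b)\ge1-y/2-o(1)$.
By (\ref{sup}), $\|p-\hat q\|_\infty=o(1)$, so $\hat q$ has a lower bound of the same form.
All of these estimates are uniform in $p$.
Now (\ref{hell}) gives $h^2(p,\hat q)\le(1+o(1))b^2/4$, as required.

The third step is to show that $C_T\ge(1-o(1))b^2/4$ for $T=Lt$, even with unrestricted predictions.
Take the uniform prior on the states $p_i=1+be_i$, $m<i\le m'$, and let $\Lambda_i=\sum_{j\le T}\log p_i(X_j)$.
In state $p_i$ this sum has mean at most $Tb^2$ and variance $O(Tb^2)$.
Since $Tb^2\to\infty$, the event $\Lambda_i>2Tb^2$ has probability $o(1)$ in that state, uniformly in $i$.
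Off this event the density of the sample is at most $e^{2Tb^2}$.
So any guess of the state is correct with probability at most
$$
o(1)+\frac{e^{2Tb^2}}{m'-m}\le o(1)+\frac{(m+2)^{\kappa-1}}{(m+2)^\kappa-(m+2)}=o(1),
$$
where we used $Tb^2\le641L\ell_m$.

If $w_i$ are the posterior probabilities of the states, it follows that $E\sum_iw_i^2\le E\max_iw_i\to0$.
By orthonormality,
$$
E\|p-\bar p\|^2=b^2\Big(1-E\sum_iw_i^2\Big)=(1-o(1))b^2.
$$
On these states $\sqrt p=(1+p)/2+O(b^2)$ uniformly, and so $\sqrt p-g=(p-\bar p)/2+O(b^2)$.
By (\ref{post}),
$$
C_T\ge E\|\sqrt p-g\|^2=(1-o(1))b^2/4.
$$

Since $C_{Lt}\le C_t$, the second and third steps give $C_{Lt_k}/C_{t_k}\to1$ for both kinds of prediction.
The average of $\Delta_t$ over $t_k\le t<Lt_k$ is therefore $o(t_k^{-1-a})$, and so $\liminf_tt^{1+a}\Delta_t=0$.
\end{proof}

\subsection{Proof of Proposition \ref{demand}}

\begin{proof}
By Result \ref{known}, the least total cost is of the same order as $\min_t(t^{-a}+\pi t)$, which is $\pi^{a/(1+a)}=\pi^{2r/(1+4r)}$.

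If $t>t_0$ is a local optimum, then (\ref{law}) gives $ct^{-1-a}\le\pi\le C(t-1)^{-1-a}$.
So $t\asymp\pi^{-1/(1+a)}$ and $C_t+\pi t\asymp\pi^{a/(1+a)}$.
For $\pi<\Delta_{t_0}$ we have $T(\pi)>t_0$, and $T(\pi)$ is then a local optimum.

For a space from Proposition \ref{thr}(ii), there are sample sizes $t\to\infty$ and positive prices $\pi_t$ with $\Delta_t\le\pi_t=o(t^{-1-a})$.
For large $t$ in this sequence, $T(\pi_t)\le t$.
The myopic manager's total cost is then at least $C_t\asymp t^{-a}$, while the least total cost is of order $\pi_t^{a/(1+a)}=o(t^{-a})$.
\end{proof}

\end{document}
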